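# The Uniqueness Region of the Permutation Recovery Problem under Deletion Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a DNA storage system in which each of the $2^n$ binary addresses is followed by $L$ uniformly random data bits, and each strand is read $N$ times through a deletion channel with deletion probability $p$. Singhvi et al. showed that, for suitable $N$ and $L$, the reads can be consistently assigned to the addresses in only one way. Their argument needs $p$ to be below a constant that lies between $0.147$ and $0.175$.

We determine how far such a uniqueness theorem can be extended. When $L/n$ is sufficiently large, uniqueness holds with high probability if $(\ln N)/L$ lies between two exponents $\rho_-(p)$ and $\rho_+(p)$, and fails if it lies outside them, in each case by a fixed margin. For data much longer than $\ln N$, and enough reads to label the clusters, the threshold on $p$ is exactly $1/3$. Over all choices of $N$ and $L$, the threshold is a constant between $0.401$ and $0.422$. The negative results concern uniqueness and do not rule out likelihood-based recovery.

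## I. Introduction

A DNA storage system keeps a file as an unordered pool of short *strands*, each consisting of an address and a data part. Sequencing returns many noisy copies of each strand, called *reads*. The receiver must then decide which reads belong to which address.

In [5], the reads are clustered by edit distance. In [3], the authors avoided clustering by matching reads to addresses, building on the bee identification problem of [4]. In [2], addresses and data were used together over the erasure channel.

In [1], the authors turned to deletions. They gave thresholds $L_{\mathsf{Th}}$ and $N_{\mathsf{Th}}$ beyond which only one assignment is valid. Their proof compares reads in pairs and needs

$$p<p_{\mathsf{CS}}\triangleq\frac{1-\gamma_2}{2-\gamma_2},$$

where $\gamma_2$ is the Chvátal–Sankoff constant. Since $0.788\le\gamma_2\le0.8263$ [6], we have $0.147<p_{\mathsf{CS}}<0.175$.

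In this paper, we find the limits of this approach for the full address space. For long data, pairwise tests cannot pass $p_{\mathsf{CS}}$. We therefore use the strongest possible test, which asks whether all reads of a cluster could have come from one strand. We show that when $L/n$ is large, only two obstructions to uniqueness matter on the exponential scale.

1. If there are too few reads and $p>1/3$, all data reads of a typical strand are subsequences of $0101\cdots$.
2. If there are too many reads, one of them is a subsequence of another strand's data.

The window between the two obstructions closes at a constant $p^*\in[0.401,0.422]$. For $1/3<p<p^*$, uniqueness is attainable with exponentially many reads, but lengthening the data destroys it.

The alternating word is known to be an asymptotically shortest supersequence for many independent long random words [7], [8]. Our main difficulty is that the reads of one strand are dependent. Decoding two reads through their supersequences was studied in [9]. In [10], a specially designed estimator approximates a random word from constantly many reads, whereas we need *every* consistent word to be a good approximation. An exponent related to $\rho_+$, which counts embeddings of one random word in another, is studied in [11].

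## II. Problem Formulation

Fix $0<p<1$ and let $q=1-p$. Let $n\ge2$, $M=2^n$ and $N,L\ge1$. The addresses $x_1,\dots,x_M$ are all the words of $\{0,1\}^n$, and the data parts $d_1,\dots,d_M$ are independent and uniform in $\{0,1\}^L$.

Each strand $(x_i,d_i)$ is sent $N$ times through $\mathsf{BDC}(p)$, which deletes each symbol independently with probability $p$. The reads $(y_j,d'_j)$, $j\in[MN]$, arrive in uniformly random order. As in [1], the receiver knows where the address part of a read ends. An *$N$-permutation* is a map $[MN]\to[M]$ that takes each value $N$ times.

We write $y\preceq z$, and say that $z$ *contains* $y$, if $y$ is a subsequence of $z$.

**Definition 1.** A partitioning of the reads into $M$ parts of size $N$ is **consistent** if each part has a **centre**, that is, a word in $\{0,1\}^L$ containing all its data reads. An $N$-permutation $\sigma$ is consistent if its partitioning is consistent and $y_j\preceq x_{\sigma(j)}$ for all $j$. Let $\mathsf U$ be the event that every consistent $N$-permutation gives each address its true multiset of reads.

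The consistent $N$-permutations are exactly those with positive posterior probability. Hence, a receiver that may abstain but must never err can answer exactly on $\mathsf U$. In [1], the existence of a centre is replaced by the weaker condition that every two data reads in a part have a common supersequence of length $L$. We call this *pairwise consistency*.

**Problem 1.** Given $p$, find the pairs $(N,L)$ for which $P(\mathsf U)$ is close to one.

As in [1], let $\zeta(w,z)$ be the probability that $z$ contains a channel output of $w$, and put $\lambda(w,z)=-\ln\zeta(w,z)$. Since $\zeta(0^n,0^{n-1}1)=1-q^n$, the threshold $N_{\mathsf{Th}}$ of [1] is $\Omega(q^{-n})$. Thus $(\ln N)/L$ is of constant order already in that work.

Let $H$ and $D(\cdot\|\cdot)$ denote binary entropy and divergence in nats. Two words of length $L$ are *$\eta$-close* if they have a common subsequence of length at least $(1-\eta)L$. Two words that are $\eta$-close to a third are $2\eta$-close. For $\eta\le1/2$, counting deletions and insertions gives

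$$|\{z: z\text{ is }\eta\text{-close to }d\}|\le e^{\phi(\eta)L},\qquad \phi(\eta)\triangleq2H(\eta)+\eta\ln(2/p).\tag{1}$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cL}$ for all large $L$. Here and below, positive constants never depend on $n$, $N$ or $L$. We freely use the inequalities of Hoeffding, Azuma and McDiarmid [13].

Section III defines the two exponents. Section IV proves that uniqueness fails outside the window between them, and Section V proves that it holds inside. The proof of Lemma 4 is deferred to the appendix.

## III. Two Exponents

Let $\tau(y)$ be the length of $y$ plus its number of equal adjacent pairs. This is the length of the shortest alternating word containing $y$. In particular, the length-$L$ word $0101\cdots$ contains $y$ whenever $\tau(y)<L$. Inserting a symbol never decreases $\tau$, and

$$\tau(y)+\tau(y')\le\tau(yy')\le\tau(y)+\tau(y')+1.\tag{2}$$

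For $\theta\ge0$, let $Z_\theta(w)=\mathbb E[e^{\theta\tau(y)}]$, where $y$ is a channel output of $w$. Let $\Lambda_b(\theta)=\frac1b\mathbb E\ln Z_\theta(w)$ for a uniform $w\in\{0,1\}^b$. By (2) and Fekete's lemma, $\Lambda=\lim_b\Lambda_b$ exists and

$$\Lambda_b(\theta)\le\Lambda(\theta)\le\Lambda_b(\theta)+\theta/b.\tag{3}$$

**Definition 2.** For independent uniform $d,\tilde d\in\{0,1\}^L$, let

$$\rho_-(p)\triangleq\sup_{\theta\ge0}\big(\theta-\Lambda(\theta)\big),\qquad \rho_+(p)\triangleq\lim_{L\to\infty}\frac1L\mathbb E\,\lambda(d,\tilde d).$$

The limit exists because $\lambda(ww',zz')\le\lambda(w,z)+\lambda(w',z')$. In the next lemma, we show that these averages describe almost all data.

**Lemma 1.** (a) If $z,z'$ are $\eta$-close and $\eta\le1/2$, then $|\lambda(d,z)-\lambda(d,z')|\le\phi(\eta)L$.

(b) For fixed $\theta\ge0$ and $\xi>0$, w.o.p. $|\ln Z_\theta(d)-\Lambda(\theta)L|\le\xi L$ and $|\lambda(d,\tilde d)-\rho_+L|\le\xi L$.

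*Proof.* (a) Write $d_S$ for the subsequence of $d$ on a set $S$ of kept positions. If $d_S\preceq z$, then removing at most $\eta L$ elements of $S$ gives a set $S'$ with $d_{S'}\preceq z'$. The set $S$ is at most $p^{-\eta L}$ times as likely as $S'$, and each $S'$ arises from at most $e^{H(\eta)L}$ sets $S$. The claim follows by symmetry.

(b) Changing one symbol changes $\ln Z_\theta$ by at most $2\theta$, so the first claim follows from McDiarmid's inequality.

Changing one symbol of $d$ changes $\lambda$ by at most $\ln(1/p)$, since that symbol can be deleted. By (a), changing $\eta L$ symbols of $(d,\tilde d)$ therefore changes $\lambda/L$ by at most $2\phi(\eta)$. A uniform point of $\{0,1\}^{2L}$ is w.o.p. within Hamming distance $\eta L$ of any given set of measure at least $1/2$. Hence, $\lambda/L$ is w.o.p. within $2\phi(\eta)$ of its median. Since $\lambda/L$ is bounded and $\eta$ is arbitrary, the median tends to $\rho_+$. ∎

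Next, we bound both exponents explicitly.

**Lemma 2.** We have $\rho_-=0$ for $p\le1/3$ and $\rho_+=0$ for $p\ge1/2$. Further,

$$0<-\ln\big(\tfrac q2+\sqrt{2pq}\big)\le\rho_-\le D(\tfrac13\|p)\qquad\text{for }p>\tfrac13,$$

$$0<-\ln\big(\tfrac12+\sqrt{pq}\big)\le\rho_+\le-\ln\big(2\sqrt{pq}\big)\qquad\text{for }p<\tfrac12.$$

*Proof.* Given its length, the output of a uniform word is uniform. Jensen's inequality thus gives $\Lambda(\theta)\le\ln\big(p+q(e^\theta+e^{2\theta})/2\big)$. For $p>1/3$, take $e^\theta=\sqrt{2p/q}$ and note that $q/2+\sqrt{2pq}=1-(\sqrt p-\sqrt{q/2})^2$.

Changing measure to $\mathsf{BDC}(p')$ and applying Jensen's inequality gives $\Lambda(\theta)\ge\frac32(1-p')\theta-D(p'\|p)$. The choice $p'=\min\{p,1/3\}$ proves the upper bounds on $\rho_-$.

Greedy matching shows that $P(y\preceq\tilde d)=P(\mathrm{Bin}(L,\frac12)\ge|y|)$ for each fixed $y$. Hence,

$$\mathbb E\,\zeta(d,\tilde d)\le\big(\tfrac{1+s}2(p+q/s)\big)^L\qquad\text{for }s\ge1.$$

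Taking $s=\sqrt{q/p}$ and applying Jensen's inequality gives the lower bound on $\rho_+$.

Finally, let $p'>\max\{p,1/2\}$. With probability $1-o(1)$ over $(d,\tilde d)$, a $\mathsf{BDC}(p')$ output of $d$ has probability at least $1/2$ of both lying in $\tilde d$ and having $p'L+o(L)$ deletions. A change of measure gives $\lambda(d,\tilde d)\le D(p'\|p)L+o(L)$. Now let $p'$ decrease to $\max\{p,1/2\}$. ∎

**Corollary 1.** There is $p^*\in[0.401,0.422]$ such that $\rho_-<\rho_+$ for $p<p^*$ and $\rho_->\rho_+$ for $p>p^*$.

*Proof.* Deletions do not increase $\tau$, so $\rho_-$ is nondecreasing in $p$. For a nonempty increasing event $E$ of finitely many independent Bernoulli$(p)$ variables, $\ln P_p(E)/\ln p$ is nonincreasing [12, Ch. 2]. Applied to the deletion indicators, this shows that $\rho_+/\ln(1/p)$ is nonincreasing. Thus $\rho_+-\rho_-$ is strictly decreasing on $(0,1/2)$.

At $p=0.401$, Lemma 2 gives $\rho_-<0.0098$ and $\rho_+>0.0099$. It gives $\rho_->\rho_+$ for every $p>1/(25-16\sqrt2)=0.4214\ldots$ ∎

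## IV. Non-Uniqueness of the $N$-permutation

Call two strands *twins* if their addresses differ only in the last bit. A read is *neutral* if that bit was deleted. A *swap* is a pair of distinct neutral reads, one from each twin, such that both clusters still have a centre after the two reads are exchanged. Let $s$ be the probability that a given pair of twins has a swap.

**Lemma 3.** We have $P(\mathsf U)\le\exp(-s2^{n-1})$ and $s\ge p^2\min\{p,q\}\,2^{-L}$.

*Proof.* A swap violates $\mathsf U$, and the $2^{n-1}$ pairs of twins are independent.

Let $E_0$ be the event that the first reads of the two twins are neutral and have address parts of different lengths. No value of $\mathrm{Bin}(n-1,q)$ has probability above $\max\{p,q\}$, so $P(E_0)\ge p^2\min\{p,q\}$. If $E_0$ holds and the twins have equal data, there is a swap. ∎

In particular, uniqueness with constant probability requires $L\ge n-O(1)$.

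**Theorem 1.** For every $p\in(0,1)$ and $\xi>0$, there is $c>0$ such that $P(\mathsf U)\le\exp(-c2^n)$ whenever

$$\frac{\ln N}L\le\rho_--\xi\qquad\text{or}\qquad\frac{\ln N}L\ge\rho_++\xi.$$

*Proof.* By Lemma 3, it suffices to bound $s$ away from zero for large $L$. Let $d,\tilde d$ be the data of two twins.

In the first case, choose $\theta$ with $\theta-\Lambda(\theta)\ge\rho_--\xi/4$. By Lemma 1 and Markov's inequality, w.o.p. an output $d'$ of $d$ satisfies

$$P(\tau(d')\ge L\mid d)\le e^{-\theta L}Z_\theta(d)\le e^{-(\rho_--\xi/2)L}.$$

The same holds for $\tilde d$. With probability $1-o(1)$, the word $0101\cdots$ therefore contains all $2N$ data reads. Then $E_0$ yields a swap.

In the second case, w.o.p. both $\zeta(d,\tilde d)$ and $\zeta(\tilde d,d)$ are at least $e^{-(\rho_++\xi/2)L}$. With probability $1-o(1)$, each twin then has a neutral read whose data part is contained in the other twin's data. The first such reads have address parts of different lengths with conditional probability at least $\min\{p,q\}$, and in that case they form a swap. ∎

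The same exchange shows that the restriction on $p$ in [1] is inherent in pairwise tests on long data.

**Proposition 1.** For $p>p_{\mathsf{CS}}$, there are $C,c>0$ such that, if $L\ge C\ln N$, the pairwise consistent $N$-permutation is unique with probability at most $\exp(-c2^n)$.

*Proof.* Bounded $L$ is covered by Lemma 3. For data reads of different strands, the expected length of a shortest common supersequence is $(q(2-\gamma_2)+o(1))L$, and $q(2-\gamma_2)<1$. By McDiarmid's inequality, this length is w.o.p. at most $L$. For large $C$, a union bound covers all $N^2$ such pairs from two twins. On $E_0$, their first reads can then be exchanged. ∎

## V. Uniqueness of the $N$-permutation

We first show that every centre is close to a true data word, and then that such a centre contains no read of another strand. For $p>1/3$, typical reads cannot give the first step, since they fit in the alternating word. We will select atypical reads, and so we need more general deletion laws.

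**Definition 3.** A **rule** $\mu$ with cell length $b$ assigns to each $w\in\{0,1\}^b$ a distribution $\mu(S\mid w)$ of full support on the sets $S\subseteq[b]$ of kept positions. It acts independently on the consecutive length-$b$ *cells* of a word and discards an incomplete last cell.

The rule is **incompressible** if there is $\chi>0$ such that, for all large $L$ and every $z\in\{0,1\}^L$, the output of a uniform word of length $L$ is contained in $z$ with probability at most $e^{-\chi L}$.

Define $\lambda_\mu$ like $\lambda$, with $\mu$ in place of the channel. The next lemma is our main tool.

**Lemma 4.** Let $\mu$ be incompressible and $\eta>0$. There is $\delta>0$ such that a uniform $d\in\{0,1\}^L$ is w.o.p. *rigid*, meaning that every $z\in\{0,1\}^L$ with $\lambda_\mu(d,z)\le\delta L$ is $\eta$-close to $d$.

**Corollary 2.** Let $d$ be rigid and $k=\lceil2/\delta\rceil$. Take $T\le\frac12e^{\delta L/2}$ independent words, each with law at most twice that of the $\mu$-output of $d$. Then w.o.p. every $z\in\{0,1\}^L$ containing $k$ of them is $\eta$-close to $d$.

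*Proof.* The failure probability is at most $2^L(2Te^{-\delta L})^k\le(2/e)^L$. ∎

In the next lemma, we give a condition under which it suffices to test incompressibility against the alternating word.

**Lemma 5.** Suppose that the output $y_1y_2\cdots$ of $\mu$ on an infinite uniform input satisfies

$$\tfrac12\le P(y_{i+1}=y_i\mid y_1,\dots,y_i)\le\tfrac23\qquad\text{for all }i\ge1.\tag{4}$$

If the output of one uniform cell has $\mathbb E\tau>b$, then $\mu$ is incompressible.

*Proof.* Fix $z\in\{0,1\}^L$ and match the output greedily into $z$. Let $U_j$ indicate that position $j$ is used. Call $j$ a *repeat* if $z_j=z_{j-1}$, and let $\Sigma$ be the sum of $U_j-\frac12$ over all repeats.

Condition on $U_1,\dots,U_{j_0}$, and let $u_j$ be the conditional mean of $U_j$. If position $j-1$ is unused, the pending symbol differs from $z_{j-1}$. If it is used, (4) applies. Hence, for $j>j_0$,

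$$u_j\le\tfrac23u_{j-1}\ \text{ at a repeat},\qquad 1-\tfrac23u_{j-1}\le u_j\le1-\tfrac12u_{j-1}\ \text{ otherwise}.$$

Let $\Phi(u)=\max\{0,\frac12-u,\frac23u-\frac12\}$. At a repeat,

$$u_j-\tfrac12+\Phi(u_j)=\max\{0,u_j-\tfrac12\}\le\Phi(u_{j-1}).$$

Elsewhere $\Phi(u_j)\le\Phi(u_{j-1})$, because

$$\tfrac12-u_j\le\tfrac23u_{j-1}-\tfrac12\qquad\text{and}\qquad\tfrac23u_j-\tfrac12\le\tfrac13\big(\tfrac12-u_{j-1}\big).$$

By telescoping, any interval of positions contributes at most $1/2$ to $\Sigma$ in conditional expectation, given the earlier indicators. For any fixed $\epsilon>0$, Azuma's inequality on intervals of length $\lceil1/\epsilon\rceil$ gives $\Sigma\le\epsilon L$ w.o.p., uniformly in $z$.

Let $y'$ be the matched prefix of the output. Suppose that $z$ has $X$ repeats, of which $X'$ are used. Unequal neighbours in $y'$ land in adjacent runs of $z$. Equal neighbours either use a repeat or land two runs apart. Thus $y'$ spans $\tau(y')-2X'$ of the $L-X$ runs, and so

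$$\tau(y')\le L+2\Sigma.$$

If $z$ contains the output $y$ of the first $\lfloor L/b\rfloor$ cells, then $\tau(y)\le\tau(y')$. However, for small $\epsilon$, (2) and Hoeffding's inequality give $\tau(y)>(1+2\epsilon)L$ w.o.p. ∎

Let $\mu_0(S)=q^{|S|}p^{b-|S|}$ be the rule of the channel itself. Next, we reach an incompressible rule at a cost of essentially $\rho_-$ in divergence per symbol.

**Lemma 6.** (a) If $p<1/3$, then $\mu_0$ is incompressible for large $b$.

(b) If $p\le3/7$ and $\xi>0$, there is an incompressible rule $\mu$ such that

$$\mathbb E\ln\frac{\mu(S\mid w)}{\mu_0(S)}\le(\rho_-+\xi)b,$$

where $w$ is uniform and $S\sim\mu(\cdot\mid w)$.

*Proof.* For (a), the probability in (4) is $1/2$, and $\mathbb E\tau\ge\frac32qb-\frac12>b$.

For (b), let $\theta_0=\frac12\ln2$ and define

$$\mu_\theta(S\mid w)=\mu_0(S)\,e^{\theta\tau(w_S)}/Z_\theta(w),\qquad0\le\theta\le\theta_0.$$

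Under this rule, $\mathbb E\tau=b\Lambda_b'(\theta)$, and the expectation in (b) equals $b(\theta\Lambda_b'(\theta)-\Lambda_b(\theta))$.

*Condition (4).* A *flip* complements all symbols of $w$ after a given position. It changes each $\tau(w_S)$ by at most one, so it changes $Z_\theta(w)$ by a factor between $e^{-\theta}$ and $e^\theta$.

Fix $S$ and two consecutive kept positions in a cell. The flip after the first position turns an unequal pair into an equal pair. In doing so, it multiplies the probability of $(w,S)$ by a factor in $[1,e^{2\theta}]\subseteq[1,2]$. If the two positions lie in different cells, complementing the later cell preserves probability. Both maps fix the earlier output, so (4) holds.

*The mean at $\theta_0$.* Fix a position $i$, and condition on a value of $S\setminus\{i\}$ that has elements on both sides of $i$. Keeping $i$ raises $\tau$ by $0$ if $w_i$ differs from both nearest kept symbols, and by $2$ otherwise. Given $w$, position $i$ is thus kept with probability $q\ge4/7$ in the first case and $2q/(p+2q)\ge8/11$ in the second.

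The flips after $i-1$ and after $i$ generate orbits of four words, exactly one of which is in the first case. Sum over whether $i$ is kept, and compare with that word. A single flip lowers $\tau(w_{S\setminus\{i\}})$ by one and multiplies $Z_{\theta_0}$ by at most $\sqrt2$. The double flip preserves $\tau(w_{S\setminus\{i\}})$ and multiplies $Z_{\theta_0}$ by at most $2$. Hence, each of the other three words has relative weight at least $(p+2q)/2\ge3/4$.

The first case therefore has probability below $1/3$, and $i$ is kept with probability at least

$$\tfrac13\cdot\tfrac47+\tfrac23\cdot\tfrac8{11}=\tfrac{52}{77}.$$

Every position is kept with conditional probability at least $q$, whatever happens elsewhere. So the expected number of positions lacking a kept position on one side is at most $2/q<4$. At least half of the consecutive kept pairs are equal in expectation. Thus, for large $b$,

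$$\mathbb E\tau\ge\tfrac32\cdot\tfrac{52}{77}(b-4)-\tfrac12\ge1.01\,b.$$

*The choice of $\theta$.* Take $b\ge2/\xi$ large and let $\xi'=\min\{\xi/2,0.01\}$. Let $\theta\in[0,\theta_0]$ be least with $\Lambda_b'(\theta)\ge1+\xi'$. By Lemma 5, $\mu_\theta$ is incompressible. Its divergence per symbol is zero if $\theta=0$. Otherwise it equals $\theta(1+\xi')-\Lambda_b(\theta)$, which is at most $\rho_-+\xi$ by (3). ∎

We now show that, below $1/3$, constantly many reads per strand determine the partitioning.

**Theorem 2.** For every $p<1/3$, there are $N_0$ and $C$ such that, if $N\ge N_0$ and $L\ge C\ln(MN)$, then w.o.p. the true partitioning is the only consistent one.

*Proof.* Let $\chi$ be the constant of $\mu_0$, and choose $\eta$ with $\phi(\eta)\le\chi/2$. Take $k$ from Corollary 2, and put $k'=\lceil2/\chi\rceil$ and $N_0=kk'$. For large $C$, the following hold w.o.p. for all strands $i$ and all $z\in\{0,1\}^L$.

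1. If $z$ contains $k$ data reads of strand $i$, it is $\eta$-close to $d_i$. This is Corollary 2.
2. The word $z$ does not contain data reads of $k'$ different strands. Such reads are independent, so the failure probability is at most $2^L(MNe^{-\chi L})^{k'}\le(2/e)^L$.
3. If $z$ is $\eta$-close to $d_i$, it contains no data read of another strand. By (1), the failure probability is at most $M^2Ne^{-\chi L/2}$.

By item 2, every part of a consistent partitioning holds at least $k$ reads of some strand. By items 1 and 3, it holds reads of that strand only. ∎

The next theorem matches Theorem 1.

**Theorem 3.** For every $p\in(0,1)$ and $\xi>0$, there is $C$ such that $\mathsf U$ holds w.o.p. whenever $L\ge Cn$ and

$$\rho_-+\xi\le\frac{\ln N}L\le\rho_+-\xi.$$

*Proof.* By Corollary 1, we may assume $p<3/7$. Take $\mu$ from Lemma 6(b), with $\xi/4$ in place of $\xi$. Choose $\eta$ with $\phi(2\eta)\le\min\{\xi/8,1/2\}$, and take $\delta,k$ from Corollary 2. We take $C$ large enough for all union bounds below.

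Extend $\mu$ and $\mu_0$ as products over the complete cells of a data word $d$. Let $\mathcal T_d$ be the family of kept sets $S$ with

$$\mu(S\mid d)/\mu_0(S)\le e^{(\rho_-+\xi/2)L}.$$

For uniform $d$ and $S\sim\mu(\cdot\mid d)$, the logarithm of this ratio is a sum of bounded independent terms. By the inequalities of Hoeffding and Markov, w.o.p. $\mu(\mathcal T_d\mid d)\ge1/2$.

For the analysis, independently *mark* each read of $d$ whose kept set $S$ lies in $\mathcal T_d$, with probability

$$e^{-(\rho_-+\xi/2)L}\mu(S\mid d)/\mu_0(S).$$

The number of marked reads is binomial with mean at least $\frac12e^{\xi L/2}$. Their kept sets are independent, with law at most $2\mu(\cdot\mid d)$. Thus w.o.p. every strand has at least $kM$ marked reads, and we select the first $kM$. The following also hold w.o.p.

1. Every $z\in\{0,1\}^L$ containing $k$ selected data reads of strand $i$ is $\eta$-close to $d_i$, by Corollary 2.
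2. No two data words are $2\eta$-close, by (1).
3. No word that is $\eta$-close to $d_i$ contains a data read of another strand.

For item 3, Lemma 1 gives w.o.p. $\lambda(d_{i'},z)\ge(\rho_+-\xi/4-\phi(\eta))L$ for all $i'\ne i$ and all such $z$. By (1), the conditional failure probability is at most $M^2e^{-\xi L/2}$.

Consider a consistent partitioning and fix its centres. It has $M$ parts, so for each strand $i$, some part holds $k$ of the selected reads. The centre of this part is $\eta$-close to $d_i$. By item 2, different strands give different parts, so all $M$ parts arise in this way. By item 3, the partitioning is the true one.

Finally, except with probability $2^n\exp(-Nq^n)$, every strand has a read whose address is intact. This forces all the labels. ∎

We collect the consequences for the deletion probability.

**Corollary 3.** Let $n\to\infty$. The following hold with constants depending only on $p$.

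(a) If $p<1/3$, $N\ge2nq^{-n}$ and $L\ge C\ln(MN)$, then $P(\mathsf U)\to1$.

(b) If $p>1/3$ and $L\ge C\ln N$, then $P(\mathsf U)\le\exp(-c2^n)$.

(c) If $p<p^*$, then $P(\mathsf U)\to1$ for some $L=O(n)$ and $N=2^{O(n)}$.

(d) If $p>p^*$, then $P(\mathsf U)\le\exp(-c2^n)$ for all $N$ and $L$.

*Proof.* Part (a) follows from Theorem 2 and the last step of the preceding proof. Part (b) follows from Theorem 1, since $\rho_->0$. Part (c) follows from Theorem 3. For (d), apply Theorem 1 with $\xi=(\rho_--\rho_+)/2$. ∎

We do not determine the behaviour on the boundary of the window, or the least admissible ratio $L/n$.

## Appendix: Proof of Lemma 4

The idea is to consider the largest number of independent words whose outputs a single word can contain at the best possible compression ratio. If that word were far from one of them, the corresponding outputs would have two well-separated embeddings. Locally, these would act as one further independent word.

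### A. An extremal choice

Write $\lambda=\lambda_\mu$, and let $\nu>0$ be the least value of $\mu(S\mid w)$. For inputs made of whole cells, we have the following.

- **(P1)** $\lambda(ww',vv')\le\lambda(w,v)+\lambda(w',v')$.
- **(P2)** Removing a cell of $w$ lowers $\lambda(w,v)$ by an amount in $[0,\ln(1/\nu)]$.
- **(P3)** If $|w|\ge A|v|$, then $\lambda(w,v)\ge c_0|w|$, where $A=2/\nu$ and $c_0=\nu/(8b)$.

Property (P2) holds because a cell is wholly deleted with probability at least $\nu$. Property (P3) is the Chernoff bound for the number of wholly kept cells.

For independent uniform words $w_1,\dots,w_k$ of $\lceil am/b\rceil$ cells each, let

$$Y_{k,a}(m)=\min_{v\in\{0,1\}^m}\sum_{i=1}^k\lambda(w_i,v).$$

By (P1) and (P2), its mean is subadditive in $m$. Hence,

$$F_k(a)\triangleq\lim_m\frac{\mathbb EY_{k,a}(m)}m=\inf_m\frac{\mathbb EY_{k,a}(m)}m.$$

This function is nondecreasing in $k$ and $a$, and continuous in $a$ by (P2).

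Taking $v$ to be a prefix of $w_1$ gives $F_1(1)=0$, while (P3) gives $F_1(A)>0$. From now on, let $a\in[1,A)$ be the largest zero of $F_1$.

Incompressibility gives $\mathbb Ee^{-Y_{k,1}(m)}\le2^me^{-k\chi m}$. By Jensen's inequality, $F_k(a)\ge k\chi-\ln2$. So there is a largest $K\ge1$ with $F_K(a)=0$. By continuity, we can fix $a_-\in(0,a)$ with $F_{K+1}(a_-)>0$.

**Claim.** For every $\eta>0$, there is $\delta>0$ with the following property. Let $w_1,\dots,w_K$ be independent uniform words of length $\ell=b\lceil am/b\rceil$. Except with probability exponentially small in $m$, every $v\in\{0,1\}^m$ with $\sum_i\lambda(w_i,v)\le\delta m$ has a common subsequence with $w_1$ of length at least $\ell-\eta m$.

We first deduce the lemma. Since $F_K(a)=0$, such a word $v$ exists with probability $1-o(1)$. Thus $m\ge\ell-\eta m$, and since $\eta$ is arbitrary, $a=1$.

If $K\ge2$, the claim applies to $w_2$ by symmetry. Then $w_1$ and $w_2$ are $2\eta$-close with probability $1-o(1)$, which contradicts (1) for small $\eta$. Hence $K=1$.

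With $a=K=1$ and $m=L$, the claim is Lemma 4 after completing the last cell of $d$ with random symbols. This changes $\lambda$ and the common subsequence length by $O(1)$, which is absorbed by adjusting $\eta$ and $\delta$.

### B. Proof of the claim

Constants in $O(\cdot)$ depend only on $\mu$ and the choices above. Fix a small $\epsilon>0$ with $a_+\triangleq a+\epsilon<A$, and let

$$\kappa=\min\{c_0,\ F_1(a_+)/2,\ F_{K+1}(a_-)/2\}>0.$$

We choose a large integer $B\ge b/\epsilon$, then a small $\delta$, and finally let $m$ be large. Put $r=\lceil m/B\rceil$.

**Step 1: A typicality event.** Let $(k,a')$ be either $(1,a_+)$ or $(K+1,a_-)$. A *tuple* is a list of $k$ disjoint intervals of the concatenation $w_1\cdots w_K$, each consisting of $\lceil a'B/b\rceil$ whole cells. It is *cheap* if its subwords $I_1,\dots,I_k$ satisfy $\sum_i\lambda(I_i,u)\le\kappa B$ for some $u\in\{0,1\}^B$.

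Since $\mathbb EY_{k,a'}(B)\ge2\kappa B$, (P2) and McDiarmid's inequality show that a given tuple is cheap with probability at most $e^{-c_1B}$. Here $c_1>0$ does not depend on $B$.

A *chain* is a sequence of tuples whose $i$-th intervals are disjoint and ordered from left to right, for each $i$. There are at most $\binom{K\ell}{h}^k\le(O(B/\epsilon))^{kh}$ chains of length $h=\lceil\epsilon r\rceil$.

All intervals in a chain have the same length, so each tuple overlaps at most $2k^2$ others. The chain therefore has at least $h/(2k^2+1)$ mutually disjoint tuples, and these are cheap independently. For large $B$, a union bound shows that, except with probability $2e^{-\epsilon r}$,

$$\text{every chain of cheap tuples, of either type, has length below }\epsilon r.\tag{5}$$

Fix words satisfying (5), and fix $v$ with $\sum_i\lambda(w_i,v)\le\delta m$. Pad $v$ with fewer than $B$ symbols and write $v=v_1\cdots v_r$ with $|v_j|=B$. Padding does not increase $\lambda$, and it changes the conclusion by at most $B$.

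**Step 2: Most windows can be restored.** Let $P_0$ be the law of the kept set $S$ of $w_1$, and let $\mathcal D=\{S:(w_1)_S\preceq v\}$. This family is closed under taking subsets.

Group the cells of $w_1$ into *windows* of $W=\lceil B/\epsilon\rceil$ cells, the last possibly shorter. A window $J$ is *free* for $S\in\mathcal D$ if $S\cup J\in\mathcal D$. Let $\mathcal G$ consist of the sets in $\mathcal D$ with at most $\epsilon m/(Wb)$ non-free windows.

We use a differentiation argument of Margulis–Russo type [12, Ch. 2]. Obtain $P_\alpha$ from $P_0$ by emptying each window independently with probability $\alpha$, and let $f(\alpha)=P_\alpha(\mathcal D)$. If $S_J$ denotes a fresh $P_0$-sample inside $J$, then

$$f'(\alpha)=\sum_J\mathbb E_\alpha\big[\mathbb I\{S\setminus J\in\mathcal D\}-\mathbb I\{(S\setminus J)\cup S_J\in\mathcal D\}\big].$$

Each difference is nonnegative. It equals one if $S\in\mathcal D$, $J$ is not free, and $S_J=J$. Hence,

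$$f'(\alpha)/f(\alpha)\ge\nu^W\,\mathbb E_\alpha[\text{number of non-free windows}\mid\mathcal D].$$

Since $e^{-\delta m}\le f\le1$, some $\alpha\le\sqrt\delta$ has $f'(\alpha)/f(\alpha)\le\sqrt\delta\,m$. For small $\delta$, Markov's inequality gives $P_\alpha(\mathcal G)\ge\frac12e^{-\delta m}$. Also, $P_\alpha\le(1+\alpha\nu^{-W})^\ell P_0$ pointwise. Decreasing $\delta$ if necessary, we get $\delta m\le r$ and

$$P_0(\mathcal G)\ge e^{-r}.\tag{6}$$

**Step 3: Cuts of low cost.** A *cut* of $w_i$ is a sequence of integers $0=s_0\le s_1\le\dots\le s_r=\ell$. Its $j$-th *piece* is the interval $(s_{j-1},s_j]$. The *core* of a piece is the union of the cells lying wholly inside it. The *cost* of piece $j$ is $\lambda(\text{core},v_j)$, and the cost of a cut is the sum over its pieces.

A kept set *follows* a cut if $v_j$ contains the kept symbols of piece $j$ for every $j$. This has probability at most $e^{-\text{cost}}$. Every kept set whose output lies in $v$ follows some cut. The number of cuts is at most $\binom{\ell+r}r=e^{O(r\ln B)}$.

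The cuts followed by a given set are closed under coordinatewise maximum and minimum. Indeed, piece $j$ of the maximum or minimum of two cuts lies inside piece $j$ of one of them. Thus each $S\in\mathcal G$ follows a least cut $s^-$ and a greatest cut $s^+$.

By (6), some pair $(s^-,s^+)$ arises from members of $\mathcal G$ of total probability $e^{-O(r\ln B)}$. Fix this pair and one such set $S$. Both cuts have cost $O(r\ln B)$. Likewise, each of $w_2,\dots,w_K$ has a cut of cost $O(r\ln B)$.

For large $B$, these $K+1$ cuts have total cost at most $\epsilon\kappa rB$. Call an index $j$ *expensive* if its $K+1$ pieces together cost more than $\kappa B$. At most $\epsilon r$ indices are expensive.

**Step 4: Few cores are long or short.** Consider any one of the $K+1$ cuts. Call a core *long* if its length is at least $a_+B$, and *short* if its length is below $a_-B$.

By (P2), initial segments of the long cores at non-expensive indices form a chain of cheap tuples of type $(1,a_+)$. By (5), there are at most $2\epsilon r$ long cores. By (P3), the cores longer than $AB$ have total length at most $\epsilon rB$. Hence, all long cores together have length $O(\epsilon m)$. At most $2br=O(\epsilon m)$ symbols lie outside the cores.

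If $g$ cores are short, then

$$am\le\ell\le O(\epsilon m)+a_+rB-g(a-a_-)B.$$

Therefore $g=O(\epsilon r)$.

**Step 5: The two extreme cuts stay together.** Let $G=2AB$, and call an index $j$ *split* if $s^+_{j-1}-s^-_{j-1}\ge G$.

Suppose that $j$ is split and not expensive, and that none of its $K+1$ cores is short. Take the first $\lceil a_-B/b\rceil$ cells of each core. The two intervals in $w_1$ are disjoint, since $a_-B+2b\le G$. So these intervals form a cheap tuple of type $(K+1,a_-)$.

As $j$ varies, these tuples form a chain. By (5) and Steps 3 and 4, only $O(\epsilon r)$ indices are split.

**Step 6: A long common subsequence.** Call a piece of $s^+$ *regular* if it is nonempty, has length at most $G$, and its index is not split. A piece longer than $G$ has a long core. By Steps 4 and 5, the regular pieces cover all but $O(\epsilon m)$ symbols of $w_1$.

Let $J$ be a free window for $S$ that contains a regular piece. Let $i\le j$ be the indices of the first and last regular pieces inside $J$. The set $S\cup J$ follows some cut $t$. So does $S$, and hence $s^-\le t\le s^+$. Since $j$ is not split,

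$$(s^+_{i-1},\ s^+_{j-1}-G]\subseteq J\cap(t_{i-1},t_{j-1}].$$

The whole subword of $w_1$ on this possibly empty interval is therefore contained in $v_i\cdots v_{j-1}$. It omits at most $2G$ symbols of the regular pieces inside $J$.

Different windows use disjoint, increasing ranges of blocks of $v$. These subwords thus concatenate to a common subsequence of $w_1$ and $v$. Irregular pieces and non-free windows account for $O(\epsilon m)$ omitted symbols. Including regular pieces that cross a window boundary, at most $3G$ further symbols are omitted per window, and there are $O(\epsilon m/B)$ windows.

The common subsequence has length $\ell-O(\epsilon m)$. Choosing $\epsilon$ small in terms of $\eta$ proves the claim. ∎
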